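# FEDERATED LEARNING WITH A SUBSPACE CACHE: ATTENUATED STREAMING SVD IS OPTIMALLY COMPETITIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated Learning in Streaming Subspace (`FLSS`) transmits most updates as a few coefficients in a shared subspace. It refreshes that subspace by an attenuated, truncated SVD whenever a full update is sent. Its analysis assumes that the subspace contains the expected update, which leaves open how many full updates are needed to keep the subspace accurate.

We answer this question for arbitrary trajectories by treating the subspace as a cache. An online tracker has dimension $R$ and error tolerance $\varepsilon$. It competes with a clairvoyant schedule of dimension $k$ and tolerance $\delta$. Put $\kappa=(R+1)/(R-k+1)$. For $\varepsilon/\delta\ge7\kappa$, the optimal deterministic competitive ratio is
$$\Theta\!\left(\kappa\,\frac{\log(1/\delta)}{\log(\varepsilon/\delta)}\right),$$
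and the attenuated SVD attains it when triggered by the projection error. For small $\varepsilon$, randomization and unlimited memory do not help. We also locate a sharp transition at $\varepsilon/\delta=\sqrt\kappa$. For fixed $\kappa,\varepsilon,\delta$, the deterministic ratio is bounded in $k$ above the transition and exponential in $k$ below it. For $\varepsilon\ge6\delta$, randomization gives a ratio nearly linear in $k$, even when $R=k$.

## 1 INTRODUCTION

Model updates in federated learning are high-dimensional, but they often lie near a low-dimensional subspace. The paper *Federated Learning in Streaming Subspace* exploits this observation. All parties store an orthonormal basis $\mathbf P\in\mathbb R^{D\times R}$ with singular values $\boldsymbol\Sigma$, and they normally exchange $R$ coefficients. Periodically they exchange a full update $\mathbf g$ and recompute the basis from $\mathrm{SVD}_R([\lambda\mathbf P\boldsymbol\Sigma,\mathbf g])$.

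Full rounds account for almost all of the communication. Two questions therefore decide the value of the method: ❶ how many full rounds does a trajectory require when its future is unknown, and ❷ does the streaming SVD use that few? The `FLSS` analysis addresses neither, because its Assumption 3.4.4 postulates an adequate subspace.

We study both questions by competitive analysis. The subspace is a cache, a full round is a miss, and the benchmark knows the whole trajectory. For paging, Sleator & Tarjan (1985) proved that the optimal deterministic ratio is $R/(R-k+1)$. Their policies fail for approximate subspaces, because small errors in stored vectors are amplified in linear combinations. Our contributions are as follows.

- **An optimal tracker.** The attenuated SVD has optimal competitive ratio, up to an absolute constant, whenever $\varepsilon/\delta\ge7\kappa$. The guarantee needs no spectral gap or stochastic model, and it does not depend on $D$.
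- **A sharp threshold.** A variant with shrinkage remains competitive down to $\varepsilon/\delta=\sqrt\kappa$. Below this value the ratio of every deterministic tracker grows exponentially. We determine the exponent up to a logarithmic factor when $\varepsilon\ge19\delta$, and show that randomization avoids the exponential cost.
- **A federated guarantee without a subspace assumption.** A triggered protocol converges at the rate of gradient descent. Its number of full rounds is $O(\mathrm{OPT}+k)$, where $\mathrm{OPT}$ is the clairvoyant cost of its trajectory.

## 2 RELATED WORK

**Federated Learning in Subspaces.** LBGM (Azam et al., 2021) reuses a stored gradient until an error test fails, and we borrow this kind of trigger. A later version of `FLSS` (arXiv:2612.30475) retains the subspace assumption. FedLore (Liu, arXiv:2610.01620) also assumes that its subspace covers the global gradient.

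**Subspace Tracking.** Truncated SVD with forgetting goes back to Levy & Lindenbaum (2000) and Ross et al. (2008). Without forgetting, it can fail on adversarial streams (Desai, Ghashami & Phillips, 2016). Frequent Directions (Liberty, 2013; Ghashami et al., 2016) obtains covariance guarantees by shrinking singular values. We use that step near the threshold.

Online PCA bounds cumulative squared error (Nie, Kotłowski & Warmuth, 2013). Recent work obtains linear memory (*Nearly Optimal Online PCA with Linear Memory*, arXiv:2612.21107) and treats drift (Luo et al., arXiv:2610.22794). Converting such bounds to miss counts multiplies their additive terms by $1/\varepsilon^2$. Woodruff & Zhou (arXiv:2603.02148) bound the movement of a subspace that approximates every prefix of a stream.

For a fixed comparison subspace, related selection bounds appear in greedy reduced bases (DeVore, Petrova & Wojtaszczyk, 2013), lifelong learning (Cao, Liu & Vempala, 2022) and online coresets (Woodruff & Yasuda, 2023). Our determinant potential is a form of the volume argument familiar from this literature.

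**Caching.** Our division into windows follows Sleator & Tarjan (1985). Randomization reduces the paging ratio to $O(\log k)$ (Fiat et al., 1991), whereas we show that subspaces require $\Omega(k)$. We know of no earlier competitive analysis of approximate subspace caching.

## 3 METHODOLOGY

### 3.1 PROBLEM STATEMENT

Let $\mathbf g_1,\dots,\mathbf g_T\in\mathbb R^D$ be global updates with $\|\mathbf g_t\|\le1$. Relative errors are covered by normalizing each update. Fix $1\le k\le R$ and $0<\delta<\varepsilon<1$, and write
$$s=R-k+1,\qquad \kappa=\frac{R+1}{s}=1+\frac ks,\qquad \alpha=\frac\varepsilon\delta .$$

Before round $t$, a **tracker** announces a subspace $\mathcal P_t$ of dimension at most $R$. It may use all earlier updates and its own randomness. The round is a **miss** if $\operatorname{dist}(\mathbf g_t,\mathcal P_t)>\varepsilon$.

The **benchmark** chooses subspaces $\mathcal V_t$ of dimension at most $k$, starting from $\mathcal V_0=\{0\}$. It pays for each direction it loads and each update it fails to cover:
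$$\mathrm{OPT}=\min_{(\mathcal V_t)}\sum_{t=1}^T\Big[\dim(\mathcal V_{t-1}+\mathcal V_t)-\dim\mathcal V_{t-1}+\mathbb 1\{\operatorname{dist}(\mathbf g_t,\mathcal V_t)>\delta\}\Big].\tag{1}$$
It may load arbitrary vectors, including ones computed from future updates.

A tracker is **$c$-competitive** if, on every fixed stream, its expected number of misses is at most $c\cdot\mathrm{OPT}+c_0$. Here $c_0$ is independent of the stream and of $D$. Let $\mathsf C_{\rm det}$ and $\mathsf C_{\rm rand}$ be the infima of $c$ over deterministic and randomized trackers. A deterministic guarantee holds on every path, so it also applies when the subspace influences later updates, as it does in training.

### 3.2 WHY ATTENUATION IS NEEDED

The two simplest policies have no finite ratio.

**Proposition 3.2.1** *(a) Updating the truncated SVD on misses with $\lambda=1$ is not competitive. (b) Let $J$ be the largest integer with $\delta(4\alpha)^J\le1/2$. If $R\le(k-1)J$, keeping the span of the last $R$ missed updates is not competitive.*

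The first policy keeps strong, obsolete directions forever. The second discards accurately known directions and must learn them again. Attenuation at the right rate avoids both failures.

### 3.3 TRIGGERED STREAMING SUBSPACE

Algorithm 1 uses the subspace update of `FLSS`, with an error test in place of the fixed sampling interval.

---

**Algorithm 1** Triggered Streaming Subspace

**Input:** dimension $R$, tolerance $\varepsilon$, attenuation $\lambda\in(0,1)$.

1. Start with empty $\mathbf P$ and $\boldsymbol\Sigma$.
2. In round $t$, if $\|\mathbf g_t-\mathbf P\mathbf P^\top\mathbf g_t\|\le\varepsilon$, transmit $\mathbf P^\top\mathbf g_t$.
3. Otherwise transmit $\mathbf g_t$ and set $(\mathbf P,\boldsymbol\Sigma)\leftarrow\mathrm{SVD}_R([\lambda\mathbf P\boldsymbol\Sigma,\mathbf g_t])$.

---

The **shrinking variant** also subtracts the discarded squared singular value from each retained squared singular value. Both variants drop directions whose singular value is zero.

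**Federated protocol.** In each round, client $i$ sends $\mathbf P^\top\mathbf g_t^i$ and a sketch of $(\mathbf I-\mathbf P\mathbf P^\top)\mathbf g_t^i$. The sketch uses a fresh, shared Gaussian matrix with $O(\log(2T/p))$ rows.

By averaging, the server obtains $\mathbf P^\top\mathbf g_t$ and an estimate $\hat r_t$ of the residual norm $r_t$ of the average update $\mathbf g_t$. With suitable scaling, Gaussian norm concentration gives $r_t\le\hat r_t\le2r_t$ in all rounds with probability at least $1-p$.

If $\hat r_t\le\|\mathbf P^\top\mathbf g_t\|$, the model moves by $\mathbf P\mathbf P^\top\mathbf g_t$. Otherwise the round is full: the model moves by $\mathbf g_t$, and everyone performs the SVD update with $\mathbf g_t/\|\mathbf g_t\|$.

### 3.4 THEORETICAL ANALYSIS

All proofs are in Appendix A. Logarithms are natural, and implicit constants are absolute.

**Theorem 3.4.1** *Suppose $\alpha^2\ge37\kappa$. Set $\beta=\frac12\log\frac{\alpha^2}{5\kappa}$ and $\lambda^2=e^{-\beta/R}$. On every stream, Algorithm 1 makes at most*
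$$\frac{\log(1/\delta)}{\beta}\,\big(14\kappa\cdot\mathrm{OPT}+7R\big)\tag{2}$$
*misses. The same bound holds for the number of SVD updates under any trigger that fires only when the residual exceeds $\varepsilon$.*

**Theorem 3.4.2** *Always $\mathsf C_{\rm det}\ge\kappa/2$. If $\alpha\ge2$ and $\varepsilon\le1/(34\sqrt\kappa)$, then*
$$\mathsf C_{\rm rand}\ge\frac{\kappa}{720}\max\Big\{1,\frac{\log(1/\delta)}{15\log(\alpha\kappa)}\Big\}.$$

These lower bounds place no restriction on memory or computation.

**Corollary 3.4.1** *If $\alpha\ge7\kappa$, then*
$$\mathsf C_{\rm det}=\Theta\Big(\kappa\,\frac{\log(1/\delta)}{\log\alpha}\Big),$$
*and Algorithm 1 attains this order. If also $\varepsilon\le1/(34\sqrt\kappa)$, then $\mathsf C_{\rm rand}$ has the same order.*

The factor $\kappa$ is the familiar cost of not knowing what to evict. The second factor is the cost of learning a direction at successively finer precisions, whereas the benchmark loads it once. We next determine how close the two tolerances can be.

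**Theorem 3.4.3**

*(a) If $\kappa\le(1-4\eta)\alpha^2$ with $0<\eta<1/4$, the shrinking variant with $\lambda^2=e^{-\eta^2/(2R)}$ is $O(\kappa\eta^{-4}\log(e/\delta))$-competitive.*

*(b) If $y=\kappa/\alpha^2>1$, then $\mathsf C_{\rm det}\ge\exp\big(\frac s2(y-1-\log y)\big)$. In particular, $\mathsf C_{\rm det}\ge e^{k/(5\alpha^2)}$ when $y\ge4$.*

*(c) If $\alpha\ge19$, then $\mathsf C_{\rm det}\le\alpha^{O(1+k/\alpha^2)}\log(1/\delta)$ for every $R\ge k$.*

For example, take $R=2k-1$, so that $\kappa=2$. A tolerance of $1.42\,\delta$ gives a ratio independent of $k$, while $1.41\,\delta$ forces a ratio of $e^{\Omega(k)}$. Randomized trackers can avoid exponential growth even without spare dimensions.

**Theorem 3.4.4** *If $\alpha\ge6$, then $\mathsf C_{\rm rand}=O\big(k\log(1/\delta)\log(k/\delta)\big)$ for every $R\ge k$.*

For $R=k$ and $\varepsilon\le1/(34\sqrt{k+1})$, this matches Theorem 3.4.2 up to logarithmic factors. Finally, we return to training.

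**Corollary 3.4.2** *Run the federated protocol with $R=2k-1$ and $\lambda^2=8^{-1/(2R)}$. The following statements hold with probability at least $1-p$.*

*(a) For arbitrary client updates, there are at most $81\,\mathrm{OPT}+41k$ full rounds. Here $\mathrm{OPT}$ is evaluated on the realized normalized updates with $\delta=1/20$.*

*(b) Suppose $F=\frac1N\sum_iF_i$ is $L$-smooth with infimum $F^*>-\infty$, all clients participate, and $\mathbf g_t^i=-\nabla F_i(\mathbf w_t)/L$. Then*
$$\min_{t\le T}\|\nabla F(\mathbf w_t)\|^2\le\frac{4L(F(\mathbf w_1)-F^*)}{T}.$$
*If $F$ is $\mu$-strongly convex, its optimality gap contracts by a factor $1-\mu/(2L)$ in every round.*

**Communication and computational overhead.** Both variants of Algorithm 1 store $O(DR)$ real numbers. They use $O(DR)$ operations per round and one thin SVD per miss. Outside full rounds, each client sends $R+O(\log(2T/p))$ numbers. The trackers in Theorems 3.4.3(c) and 3.4.4 are not claimed to be efficient, and the latter must observe every update.

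## 4 CONCLUSION

Once the tolerance gap is at least $7\kappa$, the attenuated streaming SVD matches the best possible deterministic tracker up to a constant. Shrinkage extends the method down to the gap $\sqrt\kappa$, below which every deterministic tracker pays exponentially more than the benchmark.

Some questions remain. Parts (b) and (c) of Theorem 3.4.3 differ by a factor $\log\alpha$ in the exponent. The randomized ratio below the threshold is not determined for general $R>k$. The benchmark is evaluated on the realized trajectory, so we make no comparison with optimizers that follow different trajectories. The constants have not been optimized or tested experimentally.

## A PROOFS

### A.1 NOTATION

Index the SVD updates by $i$, and let $\mathbf C_i=\mathbf P\boldsymbol\Sigma^2\mathbf P^\top$ after update $i$. Put
$$\mathbf B_i=\lambda^2\mathbf C_{i-1}+\mathbf g_i\mathbf g_i^\top,\qquad H=\frac1{1-\lambda^2}.$$
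The matrix $\mathbf B_i$ has rank at most $R+1$. Let $\tau_i$ be its $(R+1)$-st largest eigenvalue, or zero if its rank is at most $R$. Truncation deletes this eigenvalue, and shrinkage subtracts it from every nonzero eigenvalue. In both cases $0\preceq\mathbf C_i\preceq\mathbf B_i$, so $\operatorname{tr}\mathbf C_i\le H$.

For $\rho>0$, define $\Phi(\mathbf C)=\log\det(\mathbf I+\mathbf C/\rho)$. Fix an optimal schedule in (1).

### A.2 KEY LEMMAS

**Lemma A.2.1** *If the benchmark pays at most $j$ during an interval, all updates in that interval lie within $\delta$ of one subspace of dimension at most $k+j$.*

*Proof.* Take the sum of its subspace just before the interval, its subspaces during the interval, and the span of the uncovered updates. Each unit of cost adds at most one dimension. ∎

**Lemma A.2.2** *For both variants, $0\le\Phi(\mathbf C_i)\le R\log(1+H/(R\rho))$ and*
$$\Phi(\mathbf B_i)\ge\Phi(\mathbf C_{i-1})+R\log\lambda^2+\log(1+\varepsilon^2/\rho).\tag{3}$$

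*Proof.* The first claim follows from the rank and trace bounds by concavity. Since $1+\lambda^2x\ge\lambda^2(1+x)$, attenuation lowers $\Phi$ by at most $-R\log\lambda^2$. By the matrix determinant lemma, adding $\mathbf g_i\mathbf g_i^\top$ then raises it by
$$\log\big(1+\mathbf g_i^\top(\rho\mathbf I+\lambda^2\mathbf C_{i-1})^{-1}\mathbf g_i\big).$$
The component of $\mathbf g_i$ in $\ker\mathbf C_{i-1}$ has norm greater than $\varepsilon$, so the quadratic form is at least $\varepsilon^2/\rho$. ∎

**Lemma A.2.3** *Consider consecutive SVD updates, renumbered $1,2,\dots$, whose vectors lie within $\delta$ of a subspace $\mathcal U$. Suppose $s'=R+1-\dim\mathcal U>0$. Let $\mathbf N$ project onto $\mathcal U^\perp$, and put $E_i=\operatorname{tr}(\mathbf N\mathbf C_i)$. Whenever $\lambda^{2i}\le\delta^2$,*
$$\max\{E_i,\;s'\tau_i\}\le2\delta^2H.\tag{4}$$
*For the shrinking variant, every $i\ge1$ also satisfies*
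$$s'\tau_i\le E_{i-1}-E_i+\delta^2.\tag{5}$$

*Proof.* We have $E_0\le H$ and $E_i\le\operatorname{tr}(\mathbf N\mathbf B_i)\le\lambda^2E_{i-1}+\delta^2$. Hence $\operatorname{tr}(\mathbf N\mathbf B_i)\le(\lambda^{2i}+\delta^2)H$. This proves both claims when $\tau_i=0$.

If $\tau_i>0$, the projector $\boldsymbol\Pi$ onto the range of $\mathbf B_i$ has rank $R+1$, so $\operatorname{tr}(\mathbf N\boldsymbol\Pi)\ge s'$. Now $\mathbf B_i\succeq\tau_i\boldsymbol\Pi$ gives (4). Under shrinkage, $\mathbf C_i=\mathbf B_i-\tau_i\boldsymbol\Pi$, which gives (5). ∎

### A.3 PROOF OF THEOREM 3.4.1

The hypothesis gives $1\le\beta\le\log(1/\delta)$ and $\delta<1/6$. Therefore $H\le1+R/\beta\le R+1$. Put
$$x=\frac{R\log(1/\delta)}{\beta}\ge1,\qquad W=\lceil2x\rceil+\lfloor3x\rfloor+1\le7x.$$

We claim that the benchmark pays more than $s/2$ during any $W$ consecutive SVD updates. Suppose otherwise. By Lemma A.2.1, Lemma A.2.3 applies with $s'\ge s/2$. For $i\ge\lceil2x\rceil$ we have $\lambda^{2i}\le\delta^2$, so (4) gives $\tau_i\le4\kappa\delta^2$.

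Take $\rho=\delta^2$. Truncation lowers $\Phi$ by $\log(1+\tau_i/\delta^2)\le\log(5\kappa)$. By (3), each such update satisfies
$$\Phi(\mathbf C_i)-\Phi(\mathbf C_{i-1})\ge-\beta+\log\alpha^2-\log(5\kappa)=\beta.$$
The last $\lfloor3x\rfloor+1$ updates therefore raise $\Phi$ by more than $3R\log(1/\delta)$. This contradicts
$$0\le\Phi\le R\log(1+2/\delta^2)\le3R\log(1/\delta).$$

Divide the SVD updates into consecutive windows of length $W$. Their time intervals are disjoint, so there are at most $2\,\mathrm{OPT}/s$ complete windows. The number of updates is at most $W(1+2\,\mathrm{OPT}/s)$, which implies (2). The argument used only that every SVD update has residual above $\varepsilon$. ∎

### A.4 PROOF OF THEOREM 3.4.2

**Deterministic bound.** In $\mathbb R^{R+1}$, always request a unit vector orthogonal to $\mathcal P_t$. Every round is a miss. Each group of $k$ requests lies in a $k$-dimensional subspace, and moving between two such subspaces costs at most $\min(k,s)$. The ratio is therefore at least $\max(1,k/s)\ge\kappa/2$.

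**Random construction.** Work in $\mathbb R^k\oplus\mathbb R^{4s}$. Set
$$q=1+12\alpha\sqrt\kappa,\qquad \ell_j=24\varepsilon\sqrt\kappa\,q^{j-1},\qquad J=1+\Big\lfloor\frac{\log(1/(34\varepsilon\sqrt\kappa))}{\log q}\Big\rfloor.$$
A phase starts with $\mathbf A=0\in\mathbb R^{4s\times k}$ and has levels $j=1,\dots,J$. Each level has $\lceil k/2\rceil$ steps, divided into consecutive groups of $2s$ steps, the last possibly shorter. A level thus has at most $\kappa$ groups. Each step proceeds as follows.

1. Draw $\mathbf x$ uniformly from $\{\pm k^{-1/2}\}^k$. Let $\mathbf x^\perp$ be its component orthogonal to the earlier $\mathbf x$'s of this level.
2. Choose $2s$ orthonormal vectors in $\mathbb R^{4s}$, orthogonal to the earlier $\mathbf u$'s of this group. Let $\mathbf u$ be their sum with independent random signs, divided by $\sqrt{2s}$.
3. If $\|\mathbf x^\perp\|\ge1/2$, add $\dfrac{6\varepsilon}{\ell_j}\dfrac{\mathbf u(\mathbf x^\perp)^\top}{\|\mathbf x^\perp\|^2}$ to $\mathbf A$.
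4. Request $\mathbf g=\ell_j(\mathbf x,\mathbf A\mathbf x)$.

The stream consists of independent phases and does not depend on the tracker.

**Cost of the benchmark.** The $\mathbf x^\perp$ in a level are orthogonal, and the $\mathbf u$ in a group are orthonormal. Each group therefore adds a matrix of operator norm at most $12\varepsilon/\ell_j$. Different groups of a level have orthogonal row spaces. Thus level $j$, or any initial part of it, adds a matrix of norm at most
$$12\varepsilon\sqrt\kappa/\ell_j=q^{1-j}/2.$$
It follows that $\|\mathbf A\|\le1$ throughout, and $\|\mathbf g\|\le\sqrt2\,\ell_J\le1$.

Later increments in the same level vanish on $\mathbf x$. Hence the distance of a level-$j$ request from the graph of the final $\mathbf A$ is at most
$$\ell_j\sum_{l>j}\frac{12\varepsilon\sqrt\kappa}{\ell_l}\le\frac{12\varepsilon\sqrt\kappa}{q-1}=\delta.$$
The benchmark loads this graph at the start of the phase. After the first phase, doing so costs at most $\min(k,4s)$.

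**Cost of the tracker.** Condition on the past and on $\mathcal P_t$. Let $\mathbf N$ project onto $\mathcal P_t^\perp$, let $\mathcal Y$ be the span of the vectors chosen in step 2, and let $\mathbf A$ denote the matrix before step 3.

The map $(\mathbf x,\mathbf y)\mapsto(\mathbf x,\mathbf A\mathbf x+\mathbf y)$ on $\mathbb R^k\oplus\mathcal Y$ has all $k+2s$ singular values at least $1/2$. Write its composition with $\mathbf N$ as $[\mathbf T_1,\mathbf T_2]$. Since $\dim\ker\mathbf N\le R$,
$$\|\mathbf T_1\|_F^2+\|\mathbf T_2\|_F^2\ge(k+2s-R)/4\ge s/4.$$
With $\chi=\mathbb 1\{\|\mathbf x^\perp\|\ge1/2\}$, the residual is
$$\mathbf N\mathbf g=\ell_j\mathbf T_1\mathbf x+6\varepsilon\chi\,\mathbf T_2\mathbf u.$$

For a fixed matrix $\mathbf M$ and uniform signs $\boldsymbol\sigma$, the variable $Z=\|\mathbf M\boldsymbol\sigma\|^2$ satisfies $\mathbb EZ^2\le3(\mathbb EZ)^2$. The Paley–Zygmund inequality gives $\Pr(Z\ge\mathbb EZ/2)\ge1/12$. There are two cases.

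- If $\|\mathbf T_1\|_F^2\ge s/8$, then $\mathbb E\|\ell_j\mathbf T_1\mathbf x\|^2\ge72\varepsilon^2$. The first term has norm above $\varepsilon$ with probability at least $1/12$.
- Otherwise $\mathbb E\|6\varepsilon\mathbf T_2\mathbf u\|^2\ge9\varepsilon^2/4$. Also $\mathbb E\|\mathbf x^\perp\|^2\ge1/2$ and $\|\mathbf x^\perp\|\le1$, so $\Pr(\chi=1)\ge1/3$. By independence, the second term has norm above $\varepsilon$ with probability at least $1/36$.

Given $\mathbf x$ and the pair $\{\pm\mathbf u\}$, the two terms have nonnegative inner product with probability at least $1/2$. Their sum is then at least as long as either term. Each step is consequently a miss with probability at least $1/72$.

Letting the number of phases grow gives
$$\mathsf C_{\rm rand}\ge\frac{kJ}{144\min(k,4s)}\ge\frac{\kappa J}{720}.$$
Finally, $J\ge1$, and $1+\lfloor z\rfloor\ge(1+z)/2$ for $z\ge0$ gives
$$J\ge\frac{\log(1/(3\delta))}{2\log q}\ge\frac{\log(1/\delta)}{15\log(\alpha\kappa)}.$$
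The last step uses $\delta\le1/68$ and $q\le(\alpha\kappa)^5$. ∎

### A.5 PROOF OF THEOREM 3.4.3

**(a)** Take $\rho=\varepsilon^2/\eta$ and $W_0=\lceil4R\eta^{-2}\log(1/\delta)\rceil$. Then $H\le3R/\eta^2$ and $\lambda^{2W_0}\le\delta^2$.

Suppose the benchmark pays at most $\eta s$ during $W_0+W_1$ consecutive misses. Lemma A.2.3 applies with $s'\ge(1-\eta)s$. Summing (5) over the last $W_1$ misses and using (4),
$$(R+1)\sum_i\tau_i\le\frac{\kappa\delta^2}{1-\eta}(W_1+2H)\le(1-3\eta)\varepsilon^2(W_1+2H).$$
Shrinkage lowers $\Phi$ by at most $(R+1)\tau_i/\rho$. The increase in (3) is at least $\log(1+\eta)-\eta^2/2\ge\eta(1-\eta)$. Hence
$$\eta(1-\eta)W_1\le\eta(1-3\eta)(W_1+2H)+R\log\Big(1+\frac3{\eta\varepsilon^2}\Big).$$
Rearranging gives $2\eta^2W_1\le6R/\eta+R\log(4/(\eta\varepsilon^2))$.

Thus, for some $W=O(R\eta^{-3}\log(e/\delta))$, every window of $W$ misses costs the benchmark more than $\eta s$. The ratio is at most $W/(\eta s)$.

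**(b)** Choose $\varepsilon'\in(\varepsilon,1)$ with $y'=\kappa\delta^2/\varepsilon'^2>1$. In $\mathbb R^{R+1}$, always request a vector of norm $\varepsilon'$ orthogonal to $\mathcal P_t$. This defines a fixed stream on which all $T$ rounds are misses.

We use Lemma 2.2(b) of Dasgupta & Gupta (2003). It states that the squared projection of a unit vector onto a uniformly random $s$-dimensional subspace of $\mathbb R^{R+1}$ is at least $y's/(R+1)$ with probability at most
$$p'=\exp\big(-\tfrac s2(y'-1-\log y')\big).$$
Apply this to the complement of a uniformly random $k$-dimensional subspace $\mathcal V$. Each request is farther than $\delta$ from $\mathcal V$ with probability at most $p'$, so $\mathrm{OPT}\le k+p'T$. Let $T\to\infty$ and then $\varepsilon'\downarrow\varepsilon$.

For $y\ge4$, use $y-1-\log y\ge2y/5$ and $sy=(R+1)/\alpha^2$.

**(c)** Keep a list of missed vectors, and announce any subspace of dimension at most $k$ within $\delta$ of all of them. When none exists, end the phase and empty the list. By Lemma A.2.1, each completed phase costs the benchmark at least one.

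All misses of a phase except possibly the last, say $\mathbf g_1,\dots,\mathbf g_n$, lie within $\delta$ of one subspace $\mathcal V$ of dimension at most $k$. Let $\mathbf v_i$ be the projection of $\mathbf g_i$ onto $\mathcal V$. Let $\boldsymbol\nu_i$ be the projection onto $\mathcal V$ of the unit residual direction at miss $i$. With $a=(\alpha-1)/2\ge9$,
$$\langle\boldsymbol\nu_i,\mathbf v_i\rangle\ge2a\delta,\qquad|\langle\boldsymbol\nu_i,\mathbf v_j\rangle|\le2\delta\quad(j<i).$$

We amplify this gap by tensor powers, as in Barvinok (2014). Set $h=\lceil81k/a^2\rceil$. The symmetric $h$-tensors over $\mathcal V$ have dimension at most
$$d=\binom{k+h-1}{h}\le\big(e(1+k/h)\big)^h\le\Big(\frac{2ea^2}{81}\Big)^h\le\frac{a^{2h}}{2e^2}.$$
Define $\boldsymbol\phi_i=(\mathbf v_i/(2\delta))^{\otimes h}$ and $\boldsymbol\psi_i=\boldsymbol\nu_i^{\otimes h}$. With $\theta=d/(d+1)$, let $\mathbf M_0=0$ and $\mathbf M_i=\theta\mathbf M_{i-1}+\boldsymbol\phi_i\boldsymbol\phi_i^\top$.

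Then $\boldsymbol\psi_i^\top(\mathbf I+\theta\mathbf M_{i-1})\boldsymbol\psi_i\le1+d$ and $\langle\boldsymbol\psi_i,\boldsymbol\phi_i\rangle\ge a^h$. By Cauchy–Schwarz,
$$\boldsymbol\phi_i^\top(\mathbf I+\theta\mathbf M_{i-1})^{-1}\boldsymbol\phi_i\ge\frac{a^{2h}}{d+1}\ge e^2.$$
Attenuation lowers $\log\det(\mathbf I+\mathbf M)$ by at most $d\log(1+1/d)\le1$, and the rank-one addition raises it by at least $2$. Since $\operatorname{tr}\mathbf M_n\le(d+1)(2\delta)^{-2h}$,
$$n\le d\log\big(1+2(2\delta)^{-2h}\big)\le2hd\log(1/\delta).$$
The ratio is at most $1+2hd\log(1/\delta)=\alpha^{O(1+k/\alpha^2)}\log(1/\delta)$. ∎

### A.6 PROOF OF THEOREM 3.4.4

**Step 1: Reduce the dimension.** Put $m=2k\lceil10\log(1/\delta)\rceil$. Maintain an orthonormal list, initially empty. When $\mathbf g_t$ is farther than $2\delta$ from its span, append the normalized residual and call the round an *extension*. After $m$ extensions, end the block and empty the list.

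Each completed block costs the benchmark more than $k$. Otherwise, its $m$ extension vectors lie within $\delta$ of a subspace of dimension at most $2k$. The determinant lemma, and Fischer's inequality for that subspace and its complement, then give
$$m\log5\le\log\det\Big(\mathbf I+\delta^{-2}\sum\mathbf g\mathbf g^\top\Big)\le2k\log\Big(1+\frac m{2k\delta^2}\Big)+m.$$
For $z=m/(2k)\ge10\log(1/\delta)>17$, this implies $0.6z\le0.2z+\log(1+z)$, which is false. There are therefore at most $m(1+\mathrm{OPT}/k)$ extensions.

Let $\mathbf y_t\in\mathbb R^m$ hold the coordinates of $\mathbf g_t$ in the list after any extension, padded with zeros. Let $\mathbf Q_t$ be the zero-padded list before round $t$. Given a prediction $\mathcal U\subset\mathbb R^m$, we announce $\mathbf Q_t\mathcal U$. Outside extension rounds, $\operatorname{dist}(\mathbf y_t,\mathcal U)\le4\delta$ implies an error of at most $6\delta\le\varepsilon$.

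If $\mathbf Q$ is the final list of the block, then $\operatorname{dist}(\mathbf y_t,\mathbf Q^\top\mathcal V_t)\le3\delta$ whenever the benchmark covers $\mathbf g_t$. Linear maps do not increase loading costs, and each block boundary adds at most $k$. This reduced schedule thus costs at most $2\,\mathrm{OPT}$.

Pad its subspaces to dimension exactly $k$, starting from a fixed $\mathcal U_0$ and loading only when necessary. Serve each uncovered vector by swapping it in and back out. The result is a schedule within $3\delta$ of every $\mathbf y_t$, using $S\le4\,\mathrm{OPT}$ single-direction replacements. Each replacement is performed by one reflection, and every $k$-dimensional subspace is at most $k$ reflections from $\mathcal U_0$.

**Step 2: Track the reduced schedule.** We adapt the weight-sharing idea of Herbster & Warmuth (1998). Take a $\delta/(4k)$-net of the unit sphere of $\mathbb R^m$ with at most $(9k/\delta)^m$ points. Let $\mathcal H$ consist of the corresponding reflections and the identity. Every reflection is within $\delta/(2k)$ of a member of $\mathcal H$ in operator norm.

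Define a transition on subspaces. With probability $0.9$, stay. Otherwise choose between the current subspace and $\mathcal U_0$ with equal probability, choose $j\in\{1,\dots,k\}$ uniformly, and apply $j$ independent uniform members of $\mathcal H$. A specified move of length $j$ has probability at least $e^{-j\Lambda}$, where
$$\Lambda=\log(20k|\mathcal H|)=O(m\log(k/\delta)).$$

Run in epochs, starting with the distribution $\pi$ obtained by one transition from $\mathcal U_0$. A candidate is *alive* while it is within $4\delta$ of every $\mathbf y_t$ seen in the epoch. In each round, predict a sample from $\pi$ conditioned on being alive.

End the epoch when the alive mass is at most $1/2$. Then halve the weights of the dead candidates, normalize, and apply the transition. The total mass before normalization is at most $3/4$. The epochs and weights depend only on the stream.

If a round lowers the alive mass from $b>1/2$ to $b'$, the prediction fails with probability $(b-b')/b\le2(b-b')$. Each epoch therefore has at most two failures in expectation.

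**Step 3: Count the epochs.** Follow one candidate that approximates the reduced schedule at the first round of each epoch. If no replacement has occurred, it stays. Otherwise it imitates the replacements with members of $\mathcal H$. If doing so would bring the number since its last restart above $k$, it instead restarts from $\mathcal U_0$ using $k$ members.

This candidate is always described by at most $2k$ approximate reflections, so the accumulated operator error is at most $\delta$. Its moves have total length at most $2S$.

If no replacement occurs between the starts of two consecutive epochs, the candidate survives and its weight grows by a factor of at least $\frac43\cdot0.9=1.2$. There are at most $S$ other transitions between epochs. In each, its weight is multiplied by at least $\frac23e^{-j\Lambda}$, where $j$ is the length of its move.

Weights never exceed one, so there are $O(1+\Lambda S)$ epochs. Including the extensions, the expected number of misses is $O(\Lambda\,\mathrm{OPT}+m)$. ∎

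### A.7 PROOF OF PROPOSITION 3.2.1

**(a)** Request $\mathbf e_1,\dots,\mathbf e_R$, and then repeat $\varepsilon'\mathbf e_{R+1}$ with $\varepsilon<\varepsilon'<1$. The repeated vector is always missed and discarded, whereas $\mathrm{OPT}\le R+1$.

**(b)** Cycle through orthonormal vectors $\mathbf v_1,\dots,\mathbf v_k$. For each $\mathbf v_i$, issue a burst of $J$ requests
$$\mathbf g_t=\delta(4\alpha)^j\mathbf v_i+\delta\mathbf z_t,\qquad j=1,\dots,J.$$
The $\mathbf z_t$ cycle through $R+1$ orthonormal vectors orthogonal to every $\mathbf v_i$. Then $\mathrm{OPT}\le k$.

Among the previous $R$ requests, only those in the current burst involve $\mathbf v_i$. Let $t_l$ be the time of the $l$-th request of this burst. Summing over those among the previous $R$, set $\boldsymbol\nu=\mathbf v_i-\sum_l(4\alpha)^l\mathbf z_{t_l}$.

This vector is orthogonal to the previous $R$ requests. It satisfies $\|\boldsymbol\nu\|\le2(4\alpha)^{j-1}$ and $\langle\boldsymbol\nu,\mathbf g_t\rangle=\delta(4\alpha)^j$. Thus $\mathbf g_t$ is at distance at least $2\varepsilon$ from their span. By induction, every round is a miss. ∎

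### A.8 PROOFS OF COROLLARIES

**Corollary 3.4.1.** If $\alpha\ge7\kappa$, Theorem 3.4.1 applies with $\beta\ge\frac12\log\alpha$, which gives the upper bound.

If $\varepsilon\le1/(34\sqrt\kappa)$, Theorem 3.4.2 matches it because $\log(\alpha\kappa)\le2\log\alpha$. Otherwise $1/\delta<34\alpha\sqrt\kappa\le\alpha^3$, and the bound $\mathsf C_{\rm det}\ge\kappa/2$ matches it. ∎

**Corollary 3.4.2.** Work on the event that $r_t\le\hat r_t\le2r_t$ for all $t$.

A full round has $2r_t>\|\mathbf P^\top\mathbf g_t\|$, and hence $r_t^2>\|\mathbf g_t\|^2/5$. Apply Theorem 3.4.1 to the normalized updates with $\varepsilon^2=1/5$ and $\delta=1/20$. Then $\kappa=2$, $\alpha^2=80$ and $\beta=\frac12\log8$, and (2) gives part (a).

Every other round has $r_t\le\|\mathbf P^\top\mathbf g_t\|$, so the projection retains at least half of $\|\mathbf g_t\|^2$. Let $\boldsymbol\Pi_t$ be the projector applied in round $t$, with $\boldsymbol\Pi_t=\mathbf I$ in a full round. Smoothness gives
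$$F(\mathbf w_{t+1})\le F(\mathbf w_t)-\frac{\|\boldsymbol\Pi_t\nabla F(\mathbf w_t)\|^2}{2L}\le F(\mathbf w_t)-\frac{\|\nabla F(\mathbf w_t)\|^2}{4L}.$$
Summing proves the first claim of (b). The inequality $\|\nabla F\|^2\ge2\mu(F-F^*)$ proves the second. ∎
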